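\documentclass[a4paper]{amsart}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,url}

\parskip\smallskipamount

\let\set\mathbb
\def\<#1>{\langle#1\rangle}
\def\OO{\mathrm{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\nul}{null}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{For bilinear multiplication in $\set Z_2^{5\times5}$, the story cannot end below 65}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Kauers and Moosbauer gave bilinear schemes with coefficients in $\set Z_2$ that multiply
  $4\times4$-matrices with 47 and $5\times5$-matrices with 95 multiplications.
  We prove that every such scheme needs at least 39 and 65 multiplications, respectively,
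  improving the lower bounds 34 and 53.
\end{abstract}

\maketitle

\section{Introduction}

Strassen's 7~multiplications for $2\times2$-matrices~\cite{strassen69} were soon shown to be
optimal~\cite{hopcroft71,winograd71}. For $3\times3$-matrices, it took fifty years and a large computation to
show that Laderman's 23~multiplications~\cite{laderman76} are optimal over~$\set Z_2$~\cite{tomar26}.
For the next two sizes, Fawzi et al.~\cite{fawzi22} found schemes over $\set Z_2$ with 47 and 96 multiplications.
Kauers and Moosbauer~\cite{kauers22} answered with a different scheme of length~47 and a scheme of length~95,
and Moosbauer and Poole~\cite{moosbauer25} have since reached~93.
Much less is known about how far this can go. The best lower bounds we are aware of are 34 and~53,
both instances of Bl\"aser's bound $2n^2+n-2$ from 2003~\cite{blaeser03}, which holds over every field.
The bounds $\frac52n^2-\mathrm o(n^2)$ of Bshouty~\cite{bshouty89} and $3n^2-\OO(n^{5/3})$ of Shpilka~\cite{shpilka03}
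over $\set Z_2$ are asymptotic. The computer proofs for $n=3$ rest on Wang's enumeration of all
subspaces of matrices up to symmetry, and there are too many of these already for $n=4$~\cite{wang26}.

In this note, we raise both lower bounds, without using a computer. A \emph{scheme} of length $r$
consists of linear forms $\alpha_m,\beta_m,\gamma_m\colon\set Z_2^{n\times n}\to\set Z_2$ such that
\begin{equation}\label{eq:scheme}
  \tr(ABC)=\sum_{m=1}^r\alpha_m(A)\,\beta_m(B)\,\gamma_m(C)
\end{equation}
for all $A,B,C$. This says that the entries of $AB$ are linear combinations of the $r$ products $\alpha_m(A)\beta_m(B)$.

\begin{theorem}\label{thm}
  Every bilinear scheme with coefficients in $\set Z_2$ for multiplying $4\times4$-matrices has length at least~$39$,
  and every such scheme for $5\times5$-matrices has length at least~$65$.
\end{theorem}

So at most 8 of the 47 and at most 30 of the 95 multiplications in~\cite{kauers22} can be saved.
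By reduction modulo~2, the bounds also hold for schemes with integer coefficients.
We make no claim about coefficients in other fields, or about algorithms that use commutativity.

The proof considers the \emph{weight} of a matrix~$A$, which is the number of $m$ with $\alpha_m(A)\neq0$.
If $A$ has rank one and its weight is not large, then a sizable space of matrices $B$ or $C$ uses only products that $A$ does not use.
This forces linear relations among the $\alpha_m$ that vanish at~$A$, and a short scheme has no room for them unless
the weight of $A$ is small. For instance, if $n=5$ and $r\leq64$, no matrix of rank one has a weight from 24 to~34.
We then show that such a gap cannot occur over~$\set Z_2$.

Several ingredients come from earlier work. Reading a scheme as a linear code is the idea behind~\cite{brockett78,bshouty89,shpilka03},
and lower bounds for subspaces of one factor are central in~\cite{blaeser03,wang26}.
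Lemma~\ref{lem:subst} is an instance of the substitution method~\cite{pan66}.
The second part of Lemma~\ref{lem:nu} extends to arbitrary spaces of matrices an argument that Shitov~\cite{shitov26} gave for the space of
all $2\times2$-matrices. That argument is a relative of Strassen's commutator bound~\cite{strassen83}, and it was developed
for $n\times2$-matrices in~\cite{yang26,tsyganov26}. Our counting arguments are those behind the bounds of
Plotkin~\cite{plotkin60} and Johnson~\cite{johnson62} for binary codes.

\section{Spaces of Matrices}

Let $X$ be a subspace of $M=\set Z_2^{n\times n}$. We write $\col X$ and $\row X$ for the dimensions of the spaces spanned by all
columns and by all rows of its elements. A \emph{scheme for $X$} is an identity~\eqref{eq:scheme} that holds for all $B\in X$ and all $A,C\in M$.
Let $R(X)$ be the least length of a scheme for~$X$, and put
\[
  \nu(X)=R(X)-n\col X.
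\]
Transposition shows that $R(X^\top)=R(X)$, so $\nu(X^\top)=R(X)-n\row X$.

Given a scheme for~$X$, the \emph{support} $\supp X$ is the set of all $m$ such that $\beta_m$ does not vanish on~$X$, and
the \emph{weight} $\wt X$ is its size. For a set $T$ of indices, let $\nul_\alpha T=|T|-\dim\<\alpha_m:m\in T>$ be the number of independent
linear relations among these forms, and define $\nul_\beta T$ and $\nul_\gamma T$ likewise. These numbers can only grow when $T$ grows. Finally, let
\[
  X^-=\{A:\alpha_m(A)=0\text{ for all }m\in\supp X\},\qquad
  X^+=\{C:\gamma_m(C)=0\text{ for all }m\in\supp X\}.
\]
By~\eqref{eq:scheme}, these are subspaces of $M^-=\{A:AX=0\}$ and $M^+=\{C:XC=0\}$. Their codimensions in $M^-$ and $M^+$ are
\[
  e^-(X)=n(n-\col X)-\dim X^-,\qquad e^+(X)=n(n-\row X)-\dim X^+.
\]

\begin{lemma}\label{lem:subst}
  Every scheme for $X$ satisfies
  \begin{gather}
    \wt X\geq R(X)+e^-(X)+e^+(X),\label{eq:wt}\\
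    \nul_\alpha\supp X\geq\nu(X)+e^+(X),\qquad \nul_\gamma\supp X\geq\nu(X^\top)+e^-(X).\label{eq:null}
  \end{gather}
  In a shortest scheme for~$X$, there are exactly $\nu(X)$ independent relations among the~$\alpha_m$.
  For every subspace $Y\subseteq X$, we have $0\leq\nu(Y)\leq\nu(X)$.
\end{lemma}

\begin{proof}
  Let $T=\supp X$. Choose $I\subseteq T$ of size $e^-(X)$ such that the $\alpha_m$ with $m\in I$ are independent on~$M^-$.
  Suppose that $C\in M^+$ has $\gamma_l(C)=0$ for all $l\in T\setminus I$. For $m\in I$, pick $A\in M^-$ with $\alpha_m(A)=1$ and $\alpha_l(A)=0$ for the
  other $l\in I$. Then $0=\tr(ABC)=\beta_m(B)\gamma_m(C)$ for all $B\in X$, so $\gamma_m(C)=0$. Thus $C\in X^+$.
  Hence there is a set $J\subseteq T\setminus I$ of size $e^+(X)$ such that the $\gamma_m$ with $m\in J$ are independent on~$M^+$.

  There are now linear maps $A\mapsto\tilde A\in A+M^-$ and $C\mapsto\tilde C\in C+M^+$ with $\alpha_m(\tilde A)=0$ for $m\in I$ and
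  $\gamma_m(\tilde C)=0$ for $m\in J$. As $\tr(\tilde AB\tilde C)=\tr(ABC)$ for $B\in X$, we obtain a scheme for $X$ of length $|T|-|I|-|J|$.
  This proves~\eqref{eq:wt}. The $\alpha_m$ with $m\in T$ span a space of dimension $n^2-\dim X^-=n\col X+e^-(X)$, and similarly for the~$\gamma_m$.
  This gives~\eqref{eq:null}. In a shortest scheme, $|T|=R(X)$ and $e^-(X)=0$, so $\nul_\alpha T=\nu(X)$. In particular, $\nu$ is nonnegative.
  Applying \eqref{eq:null} to $Y$ in this scheme gives $\nu(Y)\leq\nu(X)$.
\end{proof}

\begin{lemma}\label{lem:nu}
  Let $\dim X=k$ and $\col X\leq i$, and let $t\geq1$ be an integer. If $k\geq it+1$, then $\nu(X)\geq nt$. If $k\geq it+2$, then
  \[
    \nu(X)\geq nt+\Bigl\lceil\frac{nt}{t+1}\Bigr\rceil+(k-it-2).
  \]
\end{lemma}

\begin{proof}
  Take a shortest scheme for~$X$, of length~$r$. Let $Z=(z_{a,s})$ be an $n\times t$-matrix of indeterminates, and extend scalars to the field $L=\set Z_2(Z)$.
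  Write $\beta(B)=(\beta_m(B))_m$ and $\gamma(C)=(\gamma_m(C))_m$, and multiply vectors in $L^r$ componentwise.
  Define $\Phi\colon L^r\to L^{n\times n}$ by $\tr(A\,\Phi(\rho))=\sum_m\rho_m\alpha_m(A)$. Then
  \[
    \dim\ker\Phi=\nu(X)\qquad\text{and}\qquad\Phi(\beta(B)\gamma(C))=BC\quad(B\in X\otimes L).
  \]

  The space $N=\{B\in X\otimes L:BZ=0\}$ has dimension at least $k-it\geq1$. Let $X_0$ be the smallest subspace of $X$ with $N\subseteq X_0\otimes L$.
  A form $\beta_m$ vanishes on $N$ only if it vanishes on~$X_0$. Since $L$ is infinite, we can therefore fix $B\in N$ such that
  $b=\beta(B)$ is nonzero at every index in $\supp X_0$.
  Let $j=\row X_0$, and let the rows of $G\in\set Z_2^{j\times n}$ be a basis of the row space of~$X_0$.
  The entries of $GZ$ are algebraically independent, so $GZ$ has rank $\min(j,t)$. The rows of all elements of $N$ lie in $\{uG:uGZ=0\}$.
  Hence $j>t$, and this space has dimension $j-t$. Moreover,
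  \begin{equation}\label{eq:inj}
    b\,\gamma(C)=0\quad\Longrightarrow\quad X_0C=0\quad\Longrightarrow\quad GC=0 .
  \end{equation}
  So $W=\{b\,\gamma(ZD):D\in L^{t\times n}\}$ is a subspace of $\ker\Phi$ of dimension~$nt$. This proves the first claim.

  Now let $k=it+2$, and choose $B'\in N$ independent of~$B$. Suppose first that $Bv$ and $B'v$ are dependent for all $v\in L^n$.
  Regard the rows $\ell_a$ of $B$ and $\ell_a'$ of $B'$ as linear polynomials. Then $\ell_a\ell'_c=\ell_c\ell'_a$ for all $a,c$.
  If two rows of $B$ were independent, unique factorization would make $B'$ a multiple of~$B$. So $B$ has rank one, and the same
  equations give $B=u\ell$ and $B'=u\ell'$ with a column $u$ and independent rows~$\ell,\ell'$. Thus $j-t\geq2$.
  By~\eqref{eq:inj}, the vectors $b\,\gamma(C)$ with $BC=0$ form a subspace of $\ker\Phi$ of dimension at least $n(n-1)-n(n-j)\geq nt+n$, which suffices.

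  Otherwise, fix $v$ such that $Bv$ and $B'v$ are independent. For $s=1,\dots,t$, apply the derivation $\sum_av_a\,\partial/\partial z_{a,s}$ to the entries
  of $B$ and call the result~$B_s$. Then $B_s\in X_0\otimes L$, and differentiating $BZ=0$ gives $B_sZ=Bv\varepsilon_s$, where $\varepsilon_s$ is the $s$th unit row.
  With $b'=\beta(B')$ and $b_s=\beta(B_s)$, we get $t+1$ linear maps $L^{t\times n}\to\ker\Phi$,
  \[
    P_0(D)=b'\gamma(ZD),\qquad P_s(D)=b_s\gamma(ZD)+b\,\gamma(v\varepsilon_sD)\quad(s=1,\dots,t).
  \]
  Suppose that they all send $D$ into~$W$, say $P_s(D)=b\,\gamma(ZD_s)$ for $s=0,\dots,t$. Computing $b_sP_0(D)+b'P_s(D)$ in two ways, we find for $s\geq1$ that
  \[
    b\,\bigl(b'\gamma(v\varepsilon_sD)+b_s\gamma(ZD_0)+b'\gamma(ZD_s)\bigr)=0.
  \]
  The second factor vanishes outside $\supp X_0$, so it is zero. Applying $\Phi$ to it yields $B'v\,\varepsilon_sD+Bv\,\varepsilon_sD_0=0$, and so $\varepsilon_sD=0$.
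  Hence $D=0$. Therefore $nt\leq(t+1)\dim(\ker\Phi/W)$, as claimed.

  For $k>it+2$ we use induction. Since $\nu(X)>0$, some $\alpha_m$ occurs in a relation. Deleting the $m$th term leaves a scheme for
  $Y=X\cap\ker\beta_m$ with only $\nu(X)-1$ independent relations. By~\eqref{eq:null}, $\nu(X)\geq\nu(Y)+1$.
\end{proof}

Using $\nu\geq0$ and the case $t=1$, for $X$ or for $X^\top$, we obtain
\begin{equation}\label{eq:R}
  R(X)\geq\min\bigl(nk,\ (n-1)s+k+2n-4\bigr)\qquad\text{for $n\in\{4,5\}$, $k=\dim X$, $s\in\{\col X,\row X\}$}.
\end{equation}

From now on, fix a scheme of length $r$ for the whole space~$M$. Since $\tr(ABC)=\tr(BCA)$, the definitions above and Lemma~\ref{lem:subst}
also apply to spaces of first factors and to spaces of third factors, with $\alpha,\beta,\gamma$ shifted cyclically.
Then $X^-$ lives in the preceding factor and $X^+$ in the following one.

We call a nonzero space $U$ of first factors \emph{admissible} if
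\[
  R(U)\geq n(\col U+\row U-1).
\]
A matrix of rank one spans an admissible space. As $\nu$ is monotone, an admissible space stays admissible if we enlarge it without changing its column space,
or without changing its row space.

For an admissible space~$U$, we use the following notation throughout. Let $K=U^+$ and $K'=U^-$ be the spaces of second and of third factors
whose supports are disjoint from $\supp U$. Let $\bar U\supseteq U$ be the space of first factors whose supports are contained in $\supp U$. Put
\begin{align*}
  w&=\wt U, & k&=\dim K, & i&=\col K, & q&=k-i, & p&=\row\bar U, & j&=\row K,\\
  d&=\dim\bar U, & k'&=\dim K', & i'&=\row K', & q'&=k'-i', & p'&=\col\bar U, & e^\pm&=e^\pm(K),
\end{align*}
and
\[
  h=\nul_\alpha(\{1,\dots,r\}\setminus\supp U),\qquad g=\nul_\beta(\{1,\dots,r\}\setminus\supp K).
\]
From $\bar UK=0$ and $K'\bar U=0$ we get $1\leq p\leq n-i$ and $1\leq p'\leq n-i'$, so $d\leq pp'\leq(n-i)(n-i')$.
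The symmetry $\tr(ABC)=\tr(A^\top C^\top B^\top)$ exchanges $K$ with $K'^\top$ and $k,i,q,p$ with $k',i',q',p'$, while $w,d,h$ stay the same.
So every statement about $K$ has a counterpart for~$K'^\top$.

\begin{lemma}\label{lem:main}
  For every admissible space~$U$, the following hold.
  \begin{enumerate}
  \item[(a)] $w=r-n^2+d-h$ and $w\geq2n^2-n-k-k'$.
  \item[(b)] $h\geq\nu(K)+e^+$ and $h\geq\nu(K'^\top)$.
  \item[(c)] If $\min(p,p')\leq2$, then $h\leq r-(3n^2-3n+1)+q+q'$.\\
    If $\min(p,p')\geq3$, then $h\leq r-3n^2+n+k+k'+\delta$, where $\delta=pp'-\max(p,p')+1$.
  \item[(d)] $R(K)-k+e^-+e^++g\leq r-n^2$.
  \item[(e)] $g\geq\nu(K^+)$ and $g\geq\nu((K^-)^\top)+e^-(K^-)$.\\
    In particular, $g\geq n(n-1-e^-)$, and if $j<n$, then $g\geq n(n-1-e^+)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) The $r-w$ forms $\alpha_m$ with $m\notin\supp U$ have the common kernel~$\bar U$, so $h=r-w-(n^2-d)$.
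  For both $X=U$ and $X=\bar U$, inequality \eqref{eq:wt} reads
  \begin{equation}\label{eq:w}
    w\geq R(X)+n(2n-\col X-\row X)-k-k'.
  \end{equation}
  Now take $X=U$ and use that $U$ is admissible.

  (b) This is~\eqref{eq:null}, because $\supp K$ and $\supp K'$ are disjoint from $\supp U$.

  (c) Let $s=\max(p,p')$ and $t=\min(p,p')-1$. Put $\delta=s$ if $t=0$ and $\delta=st+1$ otherwise. We claim that $w-d\geq2n^2-n-k-k'-\delta$.
  For $d\leq\delta$, this follows from~(a). If $d>\delta$, then $t\geq1$, and Lemma~\ref{lem:nu} gives $R(\bar U)\geq n(s+t)+d-\delta$.
  Then the claim follows from \eqref{eq:w} with $X=\bar U$. By~(a), we obtain $h\leq r-3n^2+n+k+k'+\delta$.
  If $t\leq1$, then $\delta=p+p'-1\leq2n-1-i-i'$.

  (d) The forms $\beta_m$ with $m\notin\supp K$ have the common kernel~$K$. So $r=\wt K+(n^2-k)+g$, and we apply~\eqref{eq:wt}.

  (e) The first two inequalities are \eqref{eq:null} for $K^+$ and~$K^-$. If $j<n$, pick $z\neq0$ with $Kz=0$. The matrices in $K^+$ whose
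  columns are multiples of $z$ form a space of dimension at least $n-e^+$. So $\nu(K^+)\geq n(n-1-e^+)$ by Lemmas \ref{lem:subst} and~\ref{lem:nu}.
  As $i<n$, the same argument applies to~$(K^-)^\top$.
\end{proof}

For nonzero $x,y\in\set Z_2^n$, we write $M_x=\{xv^\top:v\in\set Z_2^n\}$ and $M^y=\{uy^\top:u\in\set Z_2^n\}$, and we regard these as spaces of first factors.
A nonzero linear form over $\set Z_2$ equals 1 on exactly half of its domain. Hence every nonzero space $U$ of first factors satisfies
\begin{equation}\label{eq:avg}
  \sum_{A\in U}\wt A=2^{\dim U-1}\wt U .
\end{equation}

\section{Multiplication of $4\times4$ Matrices}

Let $n=4$, and suppose that $r\leq38$.

\begin{lemma}\label{lem:h4}
  If $U$ is admissible and $q\geq1$, then $h\geq\min(2q+2,\,q+7)$.
\end{lemma}

\begin{proof}
  Recall that $h\geq\nu(K)+e^+$. If $j>i$, then \eqref{eq:R} with $s=j$ gives $\nu(K)\geq\min(4q,q+7)$, which suffices.
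  For $q=1$ and $q=2$, Lemma~\ref{lem:nu} gives $\nu(K)\geq4$ and $\nu(K)\geq6$.

  It remains to consider $j\leq i$ and $q\geq3$. Then $i=3$, because $k\leq i^2$. Lemma~\ref{lem:nu} gives $\nu(K)\geq q+4$, and with $t=2$ it gives
  $\nu(K)\geq q+6$ for $q\geq5$. So it is enough to show that $e^+\geq2$. We have $R(K)-k\geq13$, hence $e^-+e^++g\leq9$ by Lemma~\ref{lem:main}(d).
  By Lemma~\ref{lem:main}(e), neither $e^-$ nor $e^+$ is zero, as this would give $g\geq12$. And $e^+=1$ would give $g\geq8$ and $e^-+e^++g\geq10$.
\end{proof}

\begin{proposition}\label{prop:gap4}
  Every admissible space has weight at most $10$ or at least~$22$.
\end{proposition}

\begin{proof}
  By Lemma~\ref{lem:main}(a), we have $28-k-k'\leq w\leq22+d-h$. So we may assume that $k+k'\geq7$.

  If $p,p'\geq3$, then $i=i'=1$ and $p=p'=3$, and one of $k,k'$ equals~4. Then $h\geq12$ by Lemmas \ref{lem:nu} and~\ref{lem:main}(b), but $h\leq9$ by Lemma~\ref{lem:main}(c).
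  So $\min(p,p')\leq2$ and $h\leq q+q'+1$.

  By symmetry, let $q\geq q'$. Then $q\geq1$, because $i+i'\leq6$. Since $h\leq2q+1$, Lemma~\ref{lem:h4} gives $h\geq q+7$.
  Hence $q\geq q'\geq6$ and $h\geq13$, and in particular $i,i'\geq2$. If $i=i'=3$, then $d=1$ and $w\leq10$.
  Otherwise we may assume that $i=2$. Then $k=8$ and $j=4$, so $R(K)\geq24$ by~\eqref{eq:R} and $h\geq16$. As $d\leq4$, we again have $w\leq10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm} for $n=4$]
  By~\eqref{eq:avg}, the 15 nonzero matrices in $M_x$ have total weight at most $8\cdot38<14\cdot22$.
  By Proposition~\ref{prop:gap4}, at least two of them have weight at most~10. The same holds for every~$M^y$.
  So there are three distinct matrices $xy^\top$, $xv^\top$, $uy^\top$ of rank one and of weight at most~10.
  The first two span an admissible space of weight at most~20, hence at most~10. Adding the third, we get an admissible space $U$ of weight at most~20,
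  hence at most~10. But $\col U=\row U=2$, so $\wt U\geq R(U)\geq12$. This contradiction shows that $r\geq39$.
\end{proof}

\section{Multiplication of $5\times5$ Matrices}

Let $n=5$. For a space $X$ of dimension~$k$ with $\col X\leq i$, Lemma~\ref{lem:nu} gives
\begin{equation}\label{eq:nu5}
  \nu(X)\geq k-i+6\quad\text{if }k\geq i+2,\qquad\qquad\nu(X)\geq k-2i+12\quad\text{if }k\geq2i+2,
\end{equation}
and \eqref{eq:R} reads $R(X)\geq\min(5k,4s+k+6)$. Since $\row X\geq k/\col X$, the latter implies
\begin{equation}\label{eq:two}
  \nu(X)\geq13,\ 14,\ 19,\ 20,\ 25,\ 26\qquad\text{for $\col X=2$ and $k=5,6,7,8,9,10$, respectively}.
\end{equation}
In one case we need slightly more than these bounds provide.

\begin{lemma}\label{lem:nine}
  If $\dim X=9$ and $\col X=\row X=4$, then $\nu(X)\geq12$.
\end{lemma}

\begin{proof}
  Otherwise $\nu(X)=\nu(X^\top)=11$ by~\eqref{eq:nu5}, and $X$ has a scheme of length~31. We work with this scheme.
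  No space $y^\top X$ has dimension~1, because then $\{B\in X:y^\top B=0\}$ would have dimension~8 and $\col\leq3$,
  giving $\nu(X)\geq14$ by~\eqref{eq:nu5}. Likewise, no space $Xz$ has dimension~1.

  Some four of the 31 forms $\beta_m$ are dependent on~$X$. If not, then together with the zero form they are 32 distinct points of a space with 512 points,
  no four of which sum to zero. The sum of any three of them is one of the other 480 points, and different triples with the same sum are disjoint.
  This gives $4960=\binom{32}3\leq480\cdot10$, which is false.

  So there is a subspace $Y\subseteq X$ of dimension~6 such that $I=\{1,\dots,31\}\setminus\supp Y$ has at least four elements.
  Then $R(Y)\leq27$. By~\eqref{eq:R}, this forces $\max(\col Y,\row Y)=3$, and $R(Y)\geq24$.
  Choose $y$ with $y^\top Y=0\neq y^\top X$, and let $a=\dim(M^y\cap Y^-)$. The products $AB$ with $A\in M^y\cap Y^-$ and $B\in X$ span a space of
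  dimension $a\dim(y^\top X)\geq2a$, and they are computed by the terms in $I$ alone. So $2a\leq|I|$ and $e^-(Y)\geq5-a\geq5-|I|/2$.
  In the same way, $e^+(Y)\geq5-|I|/2$. Now \eqref{eq:wt} gives $31-|I|\geq34-|I|$, a contradiction.
\end{proof}

We return to our scheme for~$M$, and suppose that $r\leq64$.

\begin{lemma}\label{lem:e5}
  Let $U$ be admissible and $k\geq6$. If $j\leq3$, then $e^+\geq3$. If $j=4$, then $e^+\geq2$, or else $i=4$, $k\leq8$ and $h\geq20$.
\end{lemma}

\begin{proof}
  Let $j\leq3$. Then $K^+$ has a subspace of dimension at least $10-e^+$ with $\col\leq2$. By Lemma~\ref{lem:main}(e) and~\eqref{eq:two},
  we have $g\geq20$ if $e^+=2$, and $g\geq25$ if $e^+\leq1$. On the other hand, $\max(i,j)\geq3$, so $R(K)-k\geq18$ by~\eqref{eq:R}, and Lemma~\ref{lem:main}(d)
  gives $e^++g\leq21$. Hence $e^+\geq3$.

  Now let $j=4$ and $e^+\leq1$. Then $R(K)-k\geq22$, so $e^-+e^++g\leq17$. By Lemma~\ref{lem:main}(e), we have $e^+=1$ and $g\geq15$, and then $e^-=1$.
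  Therefore $g=15$ and $R(K)=k+22$. If $i\leq3$, the argument of the first paragraph, applied to $(K^-)^\top$, would give $g\geq25$.
  So $i=4$ and $\nu(K)=k+2$. By \eqref{eq:nu5} and Lemma~\ref{lem:nine}, this implies $k\leq8$.

  The space $K^-$ has dimension~4, with $\row K^-=1$ and $\col K^-=4$. So $\nu((K^-)^\top)\geq15=g$, and Lemma~\ref{lem:main}(e) gives $e^-(K^-)=0$.
  This means that the space $(K^-)^-$ of third factors has dimension~5 and $\row=1$. It is contained in~$K'$, because $U\subseteq K^-$.
  Hence $h\geq\nu(K'^\top)\geq20$ by Lemma~\ref{lem:nu}.
\end{proof}

\begin{lemma}\label{lem:h5}
  If $U$ is admissible and $q\geq2$, then $h\geq\min(2q+4,\,q+10)$. If moreover $i=3$ and $k\geq10$, then $h\geq k+11$.
\end{lemma}

\begin{proof}
  Again we use $h\geq\nu(K)+e^+$. If $j>i$, then \eqref{eq:R} with $s=j$ gives $\nu(K)\geq\min(5q,q+10)$, which suffices for the first claim.
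  So let $j\leq i$. By~\eqref{eq:nu5}, we have $\nu(K)\geq q+6$, and this settles $q=2$.
  For $q\geq3$, we have $i\geq3$ and $k\geq6$, so Lemma~\ref{lem:e5} applies. In its exceptional case, $h\geq20$ and $q\leq4$, and we are done.
  Otherwise $e^+\geq2$, which settles $q=3$ and $q=4$. For $q=5$, we get $h\geq11+3$ if $j\leq3$, and $h\geq12+2$ by Lemma~\ref{lem:nine} if $j=4$.
  For $q\geq6$, the second bound in \eqref{eq:nu5} gives $\nu(K)\geq q+8$, so $h\geq q+10$.

  If $i=3$ and $k\geq10$, then $j\geq4$. For $j=4$, we apply \eqref{eq:nu5} to $K^\top$ and find $R(K)\geq k+24$, while $e^+\geq2$ by Lemma~\ref{lem:e5}.
  For $j=5$, we have $R(K)\geq k+26$ by~\eqref{eq:R}. In both cases, $h\geq R(K)-15+e^+\geq k+11$.
\end{proof}

\begin{proposition}\label{prop:gap5}
  Let $U$ be admissible. Then $\wt U\leq23$ or $\wt U\geq35$. If $\dim U\geq2$, then $\wt U\leq20$ or $\wt U\geq36$. If $\dim U\geq4$, then $\wt U\geq36$.
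\end{proposition}

\begin{proof}
  By Lemma~\ref{lem:main}(a), we have $45-k-k'\leq w\leq39+d-h$. Note also that $\dim U\leq d$.

  \emph{Case 1: $p,p'\geq3$.} We show that $k+k'\leq9$, so that $w\geq36$. Suppose that $k+k'\geq10$, and by symmetry let $k\geq k'$.
  We have $i,i'\leq2$, and Lemma~\ref{lem:main}(c) gives $h\leq k+k'+\delta-6$. Here $\delta$ is at most $7$, $9$, $11$, $13$ when $(i,i')$ is, up to order,
  $(2,2)$, $(2,1)$, $(2,0)$, $(1,1)$, respectively. No other pair allows $k+k'\geq10$.

  If $(k,i)$ or $(k',i')$ equals $(5,1)$, these bounds give $h\leq18$, whereas $h\geq20$ by Lemmas \ref{lem:nu} and~\ref{lem:main}(b).
  Otherwise $i=2$ and $k\geq5$, and \eqref{eq:two} gives $h\geq\max(2k+2,k+8)$. But $h\leq2k+1$ if $i'=2$. And if $i'\leq1$, then $k'+\delta\leq13$, so $h\leq k+7$.
  Each possibility is a contradiction.

  \emph{Case 2: $\min(p,p')\leq2$ and $q,q'\leq1$.} Then $w\geq43-i-i'$. So $w\geq36$, unless $i=i'=4$. In that case $w\geq35$ and $d=1$.

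  \emph{Case 3: $\min(p,p')\leq2$ and $\max(q,q')\geq2$.} Lemma~\ref{lem:main}(c) gives $h\leq q+q'+3$. Apply Lemma~\ref{lem:h5} to the larger of $q$ and~$q'$.
  It follows that $h\geq\max(q,q')+10$, and hence $q,q'\geq7$. In particular, $i,i'\geq2$. By symmetry, let $i\leq i'$.
  \begin{itemize}
  \item If $i=i'=4$, then $d=1$ and $h\geq17$, so $w\leq23$.
  \item If $i=3$ and $i'=4$, then $d\leq2$, and $h\geq21$ by Lemma~\ref{lem:h5}. So $w\leq20$.
  \item If $i=i'=3$, then $\max(k,k')+11\leq h\leq k+k'-3$. So $h\geq25$, and as $d\leq4$, we get $w\leq18$.
    If $d=4$, then $p=p'=2$ and $R(\bar U)\geq18$ by~\eqref{eq:R}. Then \eqref{eq:w} gives $w\geq48-k-k'\geq33-k$, so $h\leq k+10$, which is false. Thus $d\leq3$.
  \item If $i=2$, then $k\in\{9,10\}$, and $h\geq25$ by~\eqref{eq:two}. So $q'\geq14$, which forces $i'=4$. Thus $d\leq3$ and $w\leq17$.\qedhere
  \end{itemize}
\end{proof}

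\begin{lemma}\label{lem:plane}
  Each of the spaces $M_x$ and $M^y$ has a subspace of dimension~$2$ and weight at most~$20$.
\end{lemma}

\begin{proof}
  Call a nonzero matrix in the given space \emph{light} if its weight is at most~23. All other nonzero matrices in it have weight at least~35.
  Since $8\cdot64<15\cdot35$, equation \eqref{eq:avg} shows that every hyperplane contains a light matrix. So no linear form equals~1 on all light matrices.
  Therefore some set of light matrices of odd size has sum zero. A smallest such set is minimally dependent, so it has three or five elements.

  Suppose that it has five. Each index $m$ lies in the supports of an even number $c$ of them, and hence in the supports of $c(5-c)\leq3c$ of their ten
  pairwise sums. These ten sums have total weight at most $3\cdot5\cdot23<10\cdot35$, so one of them is light.

  In any case, there are three light matrices with sum zero. They span an admissible space of dimension~2, whose weight is at most $69/2$ by~\eqref{eq:avg}.
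  By Proposition~\ref{prop:gap5}, it is at most~20.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm} for $n=5$]
  Let $U$ be maximal among the admissible spaces of dimension at least~2 and weight at most~20. Such spaces exist by Lemma~\ref{lem:plane}.
  By Proposition~\ref{prop:gap5}, every admissible space properly containing $U$ has weight at least~36.

  Let $x\neq0$ be in the column space of~$U$, and let $P\subseteq M_x$ be a subspace as in Lemma~\ref{lem:plane}. We claim that $P\subseteq U$.
  By~\eqref{eq:avg}, some nonzero $A\in P$ has weight at most~13. The space $U+\<A>$ is admissible and has weight at most~33, so $A\in U$.
  Since $\wt A\geq R(\<A>)\geq5$, the supports of $U$ and $P$ have at least five indices in common. So the admissible space $U+P$ has weight at most~35, and the claim follows.

  In the same way, $U$ contains a two-dimensional subspace of $M^y$ for every $y\neq0$ in its row space. Hence the column space of $U$ contains two independent
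  vectors $x$ and~$x'$. Then $U$ contains two-dimensional subspaces of both $M_x$ and~$M_{x'}$, so $\dim U\geq4$.
  This contradicts Proposition~\ref{prop:gap5}, and we conclude that $r\geq65$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{blaeser03}
M.~Bl\"aser. On the complexity of the multiplication of matrices of small formats.
\emph{J. Complexity}, 19(1):43--60, 2003.

\bibitem{brockett78}
R.~W. Brockett and D.~Dobkin. On the optimal evaluation of a set of bilinear forms.
\emph{Linear Algebra Appl.}, 19(3):207--235, 1978.

\bibitem{bshouty89}
N.~H. Bshouty. A lower bound for matrix multiplication.
\emph{SIAM J. Comput.}, 18(4):759--765, 1989.

\bibitem{fawzi22}
A.~Fawzi et al. Discovering faster matrix multiplication algorithms with reinforcement learning.
\emph{Nature}, 610:47--53, 2022.

\bibitem{hopcroft71}
J.~E. Hopcroft and L.~R. Kerr. On minimizing the number of multiplications necessary for matrix multiplication.
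\emph{SIAM J. Appl. Math.}, 20(1):30--36, 1971.

\bibitem{johnson62}
S.~M. Johnson. A new upper bound for error-correcting codes.
\emph{IRE Trans. Inform. Theory}, 8(3):203--207, 1962.

\bibitem{kauers22}
M.~Kauers and J.~Moosbauer. The FBHHRBNRSSSHK-Algorithm for multiplication in $\set Z_2^{5\times5}$ is still not the end of the story.
arXiv:2210.04045, 2022.

\bibitem{laderman76}
J.~D. Laderman. A noncommutative algorithm for multiplying $3\times3$ matrices using 23 multiplications.
\emph{Bull. Amer. Math. Soc.}, 82(1):126--128, 1976.

\bibitem{moosbauer25}
J.~Moosbauer and M.~Poole. Flip graphs with symmetry and new matrix multiplication schemes.
arXiv:2502.04514, 2025.

\bibitem{pan66}
V.~Ya. Pan. Methods of computing values of polynomials.
\emph{Russian Math. Surveys}, 21(1):105--136, 1966.

\bibitem{plotkin60}
M.~Plotkin. Binary codes with specified minimum distance.
\emph{IRE Trans. Inform. Theory}, 6(4):445--450, 1960.

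\bibitem{shitov26}
Y.~Shitov. Determining the tensor rank of $(2,2,M)$ matrix multiplication with GPT-5.6 Sol.
Preprint, 2026. The argument is reproduced in Section~2 of~\cite{yang26}.

\bibitem{shpilka03}
A.~Shpilka. Lower bounds for matrix product.
\emph{SIAM J. Comput.}, 32(5):1185--1200, 2003.

\bibitem{strassen69}
V.~Strassen. Gaussian elimination is not optimal.
\emph{Numer. Math.}, 13:354--356, 1969.

\bibitem{strassen83}
V.~Strassen. Rank and optimal computation of generic tensors.
\emph{Linear Algebra Appl.}, 52/53:645--685, 1983.

\bibitem{tomar26}
T.~S. Tomar. The rank of $3\times3$ matrix multiplication over $\set F_2$ is 23.
arXiv:2610.11823, 2026.

\bibitem{tsyganov26}
A.~Tsyganov, U.~Parkina, S.~Samsonov, and M.~Rakhuba. A lower bound for $\<3,2,m>$ matrix multiplication.
arXiv:2609.22054, 2026.

\bibitem{wang26}
C.~Wang. Automated lower bounds for bilinear complexity over finite fields.
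arXiv:2603.07280, 2026.

\bibitem{winograd71}
S.~Winograd. On multiplication of $2\times2$ matrices.
\emph{Linear Algebra Appl.}, 4(4):381--388, 1971.

\bibitem{yang26}
J.~Yang. New lower bounds on tensor rank of $(n,2,m)$ matrix multiplication with GPT-6.
arXiv:2609.14393, 2026.

\end{thebibliography}

\end{document}
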